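\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\Bp}{\mathtt{Bp}}
\newcommand{\Hp}{\mathtt{Hp}}
\newcommand{\Np}{\mathtt{Np}}
\newcommand{\HpTwo}{\texttt{HpTwo}}
\newcommand{\PSD}{\texttt{PSD-HpTwo}}
\newcommand{\sqrf}{\operatorname{sqrf}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Sharp Lower Bounds for GCD Computation in CAD Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
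\maketitle

\begin{abstract}
The projection operator $\Hp$ of Han, Dai and Xia shrinks an open cylindrical
algebraic decomposition (CAD) by taking the gcd of the projection polynomials
obtained under different variable orders. We determine its worst case.
On the smooth cubic $(\sum x_i)^3-3\sum x_i^2+n^2$, whose nonzero set has only
two components, $\Hp$ produces $2^{2^{n-O(1)}}$ sample points. Every
sign-invariant CAD for this cubic has that many open cells, under every order of
the given variables. The degree and the double exponent are both optimal.
For all $n\ge2$ and all $d$ above an absolute constant, the worst-case number of
sample points in degree $d$ lies between $(cd)^{2^n-1}$ and $2d^{2^n-1}$, with or
without the gcd, where $c>0$ is absolute. The semi-definiteness test \PSD\ is
doubly exponential in degree $8$. Finally, for a suitable pair of large spheres,
taking the gcd in blocks of a fixed number $m$ of variables gives
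$2^{\Theta(2^{n/m})}$ sample points, while a single block gives fewer than
$2\cdot7^n$. The proofs reduce projection to an iteration on parabolas in the plane.
\end{abstract}

\section{Introduction}

Collins \cite{collins} introduced cylindrical algebraic decomposition (CAD), and
much later work has aimed at making its projection operator smaller
\cite{mccallum,brown}. For strict inequalities only the open cells are needed
\cite{strz}.

Han, Dai and Xia \cite{hdx} showed that, to find a point in every component of
$f\ne0$, one may keep only the projection factors common to different projection
orders. This gives the operator $\Hp$, studied further in \cite{hdhx,han}. Their
programs \HpTwo\ and \PSD\ take the gcd for two variables at a time. They remark
that $\Hp$ gains nothing on symmetric input, and infer, without proving a lower
bound, that the method is still doubly exponential.

The known lower bounds do not settle this. Davenport and Heintz \cite{dh} and
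Brown and Davenport \cite{bd} constructed problems in $n$ variables that need
$2^{2^{n/5-O(1)}}$ and $2^{2^{n/3-O(1)}}$ cells, respectively; see \cite{de} for
these exponents. The closest earlier result is also in \cite{bd}: some problems
need doubly exponentially many cells under every order. These are bounds on CADs,
whereas the sample points produced by $\Hp$ need not come from any CAD. Nor is it
evident that symmetric input can be hard. In fixed degree, its nonnegativity can
be tested on points with boundedly many distinct coordinates \cite{timofte}.

In this paper we prove the following results. The constants $n_0,d_0,c$ are absolute.
\begin{enumerate}
\item For $n\ge n_0$, the operator $\Hp$ produces at least $2^{2^{n-n_0}}$ sample
points for
\[
F_n=(x_1+\dots+x_n)^3-3(x_1^2+\dots+x_n^2)+n^2 .
\]
The same bound holds for the number of open cells of every $F_n$-sign-invariant
CAD, under every order of $x_1,\dots,x_n$ (Theorem~\ref{thm:cubic}). No cubic
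gives more than $3^{2^n}$ sample points, and no quadric more than $3^n$.
\item For $n\ge2$ and $d\ge d_0$, the largest number of sample points for an
integer polynomial of degree at most $d$, with unrestricted coefficients, lies
between $(cd)^{2^n-1}$ and $2d^{2^n-1}$. This holds for Brown's operator, for
\HpTwo\ and for $\Hp$ alike (Theorem~\ref{thm:degree}). In the worst case the gcd
can therefore improve at most the constant in the base.
\item \PSD\ examines $2^{2^{n-O(1)}}$ sample points on an explicit positive
polynomial of degree $8$ (Theorem~\ref{thm:psd}).
\item Small blocks are costly even without symmetry. For a suitable pair of
spheres of sufficiently large radius, blocks of fixed size $m$ give
$2^{\Theta(2^{n/m})}$ sample points, and one block gives fewer than $2\cdot7^n$
(Theorem~\ref{thm:blocks}).
\end{enumerate}

These bounds concern projection and lifting in the given coordinates. Sample
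points can always be found in singly exponential time by critical point methods
\cite{bpr}.

Our proofs do not encode function iteration, as those of \cite{dh,bd} do. They
count the points obtained by repeatedly intersecting parabolas, using the argument
of Beck's theorem \cite{beck}. Cooper and Walters \cite{cw} studied a similar
iteration of points and lines. They used incidence bounds to prove doubly
exponential growth, with a gap between their upper and lower rates. In our
iteration, convexity limits the coincidences and yields the exact rate.

Section~2 explains the idea on an example, and Section~3 fixes the definitions.
Section~4 proves the first two results. Section~5 treats the operator $\Np$ and
\PSD. Section~6 analyses pairs of spheres, and Section~7 concludes.

\section{Main idea}

Throughout, $p_1$ and $p_2$ denote the sum and the sum of squares of the variables
that have not yet been eliminated.

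\begin{example}\label{ex:idea}
Let $f=(p_2-R-2p_1)(p_2-R+2p_1)$, which defines two spheres. In the plane with
coordinates $(u,v)=(p_1,p_2)$ they appear as the lines $v=R\pm2u$.

Step 1. Up to a constant, Brown's projection of $f$ is
\[
(p_2-R-1-2p_1)(p_2-R-1+2p_1)(p_2+p_1^2-R)^2 .
\]
The lines have moved up. Their common point $(0,R)$ has produced the parabola
$v=R-u^2$.

Step 2. These three curves meet at $(0,R+1)$ and $(\pm1,R-1)$. The next projection
gives the six curves
\[
v=R+2\pm2u,\qquad v=R-u^2/2,\qquad v=R+1-u^2,\qquad v=R-1-(u\pm1)^2 .
\]
Every order gives the same result, so a gcd removes none of them.
\end{example}

\begin{rem}
In general, each common point $P$ of two curves produces the concave parabola
$v=v_P-(u-u_P)^2$. So $N$ points produce $N$ parabolas, and these have on the order
of $N^2$ common points unless many of them are concurrent. Concurrent parabolas
have their vertices on one \emph{convex} parabola. But the vertices lie on about
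$\sqrt N$ \emph{concave} parabolas from the previous step, and a convex parabola
meets each of those at most twice. Hence every projection squares the number of
points, up to a constant factor.
\end{rem}

\begin{rem}
A point $(u,v)$ comes from $\RR^k$ only if $v\ge u^2/k$. To obtain real cells with
small coefficients, we must keep the points from moving too fast. We use a
periodicity. Starting from $(0,0),(\pm1,0)$, three steps give
\[
(0,-1),(\pm\tfrac12,-\tfrac14);\qquad (0,-\tfrac12),(\pm\tfrac12,-\tfrac54);
\qquad (0,-\tfrac32),(\pm1,-\tfrac32).
\]
The last triple is a translate of the first. This happens for almost every triple,
and it allows us to keep all our points in three small clusters.
\end{rem}

\section{Preliminaries}

We write $\sqrf(h)$ for the squarefree part of a nonzero integer polynomial $h$.
Degree means total degree.

\begin{defn}[\cite{brown,hdx}]
If $h$ involves the variable $x$, let
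$\Bp(h,[x])=\Res(\sqrf(h),\partial\sqrf(h)/\partial x,x)$. Otherwise let
$\Bp(h,[x])=h$. For a set $B$ of variables, define
\[
\Hp(h,\emptyset)=h,\qquad
\Hp(h,B)=\gcd_{x\in B}\ \Bp\bigl(\Hp(h,B\setminus\{x\}),[x]\bigr).
\]
\end{defn}

\begin{defn}[Block scheme]
A \emph{block scheme} $\cB=(B_1,\dots,B_s)$ cuts the list $x_n,\dots,x_2$ into
consecutive nonempty blocks. For nonzero $f\in\ZZ[x_1,\dots,x_n]$ put $h_n=f$. If
the block containing $x_{k+1}$ begins with $x_i$, put
\[
h_k=\Hp(h_i,\{x_i,\dots,x_{k+1}\})\in\ZZ[x_1,\dots,x_k].
\]
For $k=1,\dots,n$, lifting extends each sample point $\alpha\in\RR^{k-1}$ by one
number from each open interval cut out by the real roots of $h_k(\alpha,x_k)$.
Let $\spn(f,\cB)$ be the number of sample points obtained in $\RR^n$.
\end{defn}

In \cite{hdx} the points are chosen off the zeros of auxiliary polynomials, so
that in particular no $h_k(\alpha,x_k)$ vanishes identically. Our bounds hold for
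all such choices. Blocks of size one give the \emph{open CAD}. A single block gives
the \emph{reduced open CAD} with respect to $[x_n,\dots,x_2]$. Blocks of size two,
with a last block of size one if $n$ is even, give \HpTwo.

\begin{defn}[Cylindrical system]
A \emph{cylindrical system} is a sequence $\cC_0=\{\RR^0\},\cC_1,\dots,\cC_n$ of
families of \emph{cells}, built as follows. Each $C\in\cC_{k-1}$ carries finitely
many continuous functions $\theta_1<\dots<\theta_r$, with $r\ge0$. The cells of
$\cC_k$ over $C$ are the $r+1$ open sectors into which their graphs cut
$C\times\RR$. The \emph{wall} $W_k$ is the complement in $\RR^k$ of the union of
the cells of $\cC_k$. The system is \emph{adapted} to $f$ if all real zeros of $f$
lie in $W_n$.
\end{defn}

Cells are open and connected, walls are closed, and $|\cC_n|\ge|\cC_1|=|W_1|+1$.
The open cells of any $f$-sign-invariant CAD form a system adapted to $f$. The open
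CAD also defines such a system, and has one sample point in each cell. Indeed, on a
connected set where $\Bp(h_k,[x_k])\ne0$, the distinct real roots of $h_k$ are
continuous functions, constant in number.

\begin{prop}[upper bound]\label{prop:upper}
If $\deg f\le d$ and $d\ge2$, then $\spn(f,\cB)\le2d^{2^n-1}$ for every $\cB$.
If $d=2$, then $\spn(f,\cB)\le3^n$.
\end{prop}

\begin{proof}
If $\deg h\le D$ and $D\ge2$, then $\deg\Bp(h,[x])\le D(D-1)$. Taking a gcd does
not raise the degree. Hence $\deg h_{n-t}\le d^{2^t}$, and
\[
\spn(f,\cB)\le\prod_{t=0}^{n-1}\bigl(d^{2^t}+1\bigr)=\frac{d^{2^n}-1}{d-1}\le2d^{2^n-1}.
\]
For $d=2$ every $h_k$ has degree at most $2$.
\end{proof}

The next fact was observed in \cite[Section~6]{hdx}.

\begin{prop}[symmetry property]\label{prop:sym}
If $f$ is symmetric, then up to constant factors the polynomials $h_k$ do not depend
on $\cB$. Hence $\spn(f,\cB)=|\cC_n|$ for a cylindrical system adapted to $f$.
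\end{prop}

\begin{proof}
We ignore nonzero constant factors. Let $h$ be symmetric. Two orderings of a set
$B$ differ by a permutation that fixes $h$ and the variables outside $B$. So
iterating $\Bp$ along either ordering gives the same polynomial. By induction on
$|B|$, this polynomial is $\Hp(h,B)$. It is symmetric in the remaining variables,
so the argument applies again to the next block.
\end{proof}

We use the Szemer\'edi--Trotter theorem in the following form.

\begin{thm}[\cite{st}]\label{thm:st}
There is an absolute constant $C_0$ such that, for any set of at most $2N$ points
in $\RR^2$ and any $r\ge2$, at most $C_0(N^2/r^3+N/r)$ lines contain $r$ or more of
the points.
\end{thm}

\section{Reduced open CAD of symmetric polynomials}

Points of the plane are written $P=(u_P,v_P)$, and distances are taken in the
maximum norm. Let $\Phi_k=(p_1,p_2):\RR^k\to\RR^2$. A point of $\RR^k$ is
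\emph{diagonal} if all its coordinates are equal. At every other point $\Phi_k$ is
a submersion. The map $\pi$ forgets the last coordinate.

\begin{defn}[Wave]
For $\tau>0$, the \emph{wave} of age $\tau$ with source $P$ is the concave parabola
\[
\Pi_\tau(P)=\{P-\tau(x,x^2):x\in\RR\}=\{(u,v):v=v_P-(u-u_P)^2/\tau\}.
\]
If $u_P\ne u_Q$, then $\Pi_\tau(P)$ and $\Pi_\tau(Q)$ meet in exactly one point,
denoted by $P*_\tau Q$. For sets $A,B$ put
$A*_\tau B=\{P*_\tau Q:P\in A,\ Q\in B,\ u_P\ne u_Q\}$. We write $*$ for $*_1$, and
we put $E_k(P)=\Phi_k^{-1}(\Pi_1(P))$.
\end{defn}

If $\mu$ is the slope of the line $PQ$, then
\begin{equation}\label{eq:star}
P*Q=\Bigl(\frac{u_P+u_Q-\mu}{2},\ \frac{v_P+v_Q}{2}-\frac{(u_P-u_Q)^2+\mu^2}{4}\Bigr).
\end{equation}

\begin{defn}[Junction]
Let $P\in Z\subseteq\RR^2$. A real number $\mu$ is a \emph{limit slope} of $Z$ at
$P$ if there are $P_i,P_i'\in Z$ with different abscissae, both tending to $P$, such
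that the slope of $P_iP_i'$ tends to $\mu$. We call $P$ a \emph{junction} of $Z$ if
every real number is a limit slope at $P$. Put
\[
D(Z)=\{P-(x,x^2): P\in Z,\ 2x\text{ is a limit slope of $Z$ at $P$}\}.
\]
\end{defn}

Limit slopes are the slopes of Bouligand's paratingent directions. They form a
closed set.

\begin{lem}\label{lem:junction}
Let $Z\subseteq\RR^2$.
\begin{enumerate}
\item[(a)] If $P$ is a junction of $Z$, then $\Pi_t(P)\subseteq D^t(Z)$ for all
integers $t\ge1$.
\item[(b)] Suppose $Z$ contains the graph $G$ of a polynomial, and $P\in G$ is a
limit of points of $Z\setminus G$. Then $P$ is a junction of $Z$.
\item[(c)] If $P,Q$ are junctions of $Z$ and $u_P\ne u_Q$, then $P*Q$ is a junction
of $D(Z)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case $t=1$ is the definition. The tangent to $\Pi_t(P)$ at $P-t(x,x^2)$ has
slope $2x$, which gives the induction step.

(b) Let $P_i\in Z\setminus G$ tend to $P$, and let $\mu$ differ from the slope of
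$G$ at $P$. By the implicit function theorem, for large $i$ the line of slope $\mu$
through $P_i$ meets $G$ at a point $P_i'\ne P_i$ with $P_i'\to P$. So $\mu$ is a
limit slope. The one remaining slope follows by closedness.

(c) Apply (a), and then (b) to the two waves.
\end{proof}

In the next three statements we fix a cylindrical system and a set
$Z_0\subseteq\RR^2$ with $\Phi_n^{-1}(Z_0)\subseteq W_n$. We put $Z_t=D^t(Z_0)$.

\begin{lem}\label{lem:wall}
Let $k\ge2$, $z\in W_k$ and $\pi(z)\notin W_{k-1}$. Then $\pi$ is injective on a
neighbourhood of $z$ in $W_k$, and $z$ does not lie on two distinct ellipsoids
contained in $W_k$.
\end{lem}

\begin{proof}
Near $z$ the wall is the graph of one continuous function, and hence a topological
$(k-1)$-manifold. By invariance of domain, an ellipsoid in $W_k$ through $z$
contains a neighbourhood of $z$ in $W_k$. Two ellipsoids that share an open piece
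are equal.
\end{proof}

\begin{prop}[propagation property]\label{prop:ray}
Let $2\le k\le n$. Every non-diagonal $y\in\RR^k$ with $\Phi_k(y)\in Z_{n-k}$ lies
in $W_k$.
\end{prop}

\begin{proof}
This holds for $k=n$. Assume it for some $k\ge3$. Let $y\in\RR^{k-1}$ be
non-diagonal, with $\Phi_{k-1}(y)=P-(x,x^2)$, where $2x$ is a limit slope of
$Z_{n-k}$ at $P$. Take $P_i,P_i'$ as in the definition, with slopes $\mu_i\to2x$.
Define $a_i\ne a_i'$ by
\[
a_i+a_i'=\mu_i,\qquad a_i-a_i'=u_{P_i}-u_{P_i'} .
\]
Then $a_i,a_i'\to x$, and
\[
Q_i:=P_i-(a_i,a_i^2)=P_i'-(a_i',a_i'^2)\longrightarrow\Phi_{k-1}(y).
\]
Since $\Phi_{k-1}$ is a submersion at $y$, for large $i$ there are non-diagonal
$y_i\to y$ with $\Phi_{k-1}(y_i)=Q_i$. The points $(y_i,a_i)$ and $(y_i,a_i')$ are
non-diagonal and map to $P_i$ and $P_i'$, so they lie in $W_k$. They are distinct,
have the same projection, and both tend to $(y,x)$. Thus $(y,x)\in W_k$, and
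Lemma~\ref{lem:wall} gives $y\in W_{k-1}$.
\end{proof}

\begin{lem}\label{lem:ell}
\begin{enumerate}
\item[(a)] Let $2\le k\le n-1$ and let $P$ be a junction of $Z_{n-k-1}$. If
$E_k(P)$ has more than one point, it is an ellipsoid contained in $W_k$. Different
sources give different ellipsoids.
\item[(b)] Let $n\ge3$ and $P=Q*Q'$, where $Q,Q'$ are junctions of $Z_{n-3}$. If
$v_P>u_P^2/2$, then $E_1(P)$ consists of two points of $W_1$, and these determine $P$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The equation of $E_k(P)$ is $p_2+(p_1-u_P)^2=v_P$. Its quadratic part is
positive definite and independent of $P$. The non-diagonal points are dense in the
ellipsoid, and they lie in the closed set $W_k$ by Lemma~\ref{lem:junction}(a) and
Proposition~\ref{prop:ray}.

(b) We have $E_1(P)=\{y,y'\}$, where $y\ne y'$ and $\Phi_2(y,y')=P$. Both $(y,y')$
and $(y',y)$ lie on $E_2(Q)$ and on $E_2(Q')$. Apply (a) and Lemma~\ref{lem:wall}.
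\end{proof}

We now count junctions. For a constant $\eta$, fixed in the next proposition, call
a nonempty finite set $A\subset\RR^2$ \emph{spread} if at most $\eta|A|$ of its
points lie on any vertical line or any convex parabola. A convex parabola is the
graph of a quadratic polynomial with positive leading coefficient.

\begin{prop}[squaring property]\label{prop:square}
There are absolute constants $\eta,\gamma\in(0,1)$ with the following property. If
$A,B$ are spread sets of size $N$ and $\tau>0$, then $|A*_\tau B|\ge\gamma N^2$.
Moreover, every subset of $A*_\tau B$ with at least $2N/\eta$ points is spread.
\end{prop}

\begin{proof}
A point $X$ lies on $\Pi_\tau(P)$ if and only if $P$ lies on the convex parabola
$v=v_X+(u-u_X)^2/\tau$. The map $(u,v)\mapsto(u,v-u^2/\tau)$ turns these parabolas
bijectively into the non-vertical lines. After applying this map, $|A*_\tau B|$ is
the number of non-vertical lines joining a point of $A$ to a different point of $B$.
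No line contains more than $2\eta N$ points of $A\cup B$.

We count these lines as in Beck's theorem \cite{beck}. At most $\eta N^2$ pairs in
$A\times B$ have equal abscissae. By Theorem~\ref{thm:st}, the lines containing at
least $r$ and fewer than $2r$ points of $A\cup B$ carry at most $4C_0(N^2/r+Nr)$
pairs. Summing over $r=r_0,2r_0,4r_0,\dots$ with $r\le2\eta N$ gives at most
$(8C_0/r_0+16C_0\eta)N^2$ pairs. Fix $r_0\ge2$ and $\eta>0$ with
\[
\eta+8C_0/r_0+16C_0\eta\le\tfrac12 .
\]
Then at least $N^2/2$ pairs span non-vertical lines with fewer than $r_0$ points.
So we may take $\gamma=1/(2r_0^2)$.

Finally, $A*_\tau B$ is covered by the $N$ concave parabolas $\Pi_\tau(P)$ with
$P\in A$. A vertical line or a convex parabola meets each of them at most twice.
\end{proof}

\begin{defn}[Regular triple]
Let $\Delta=(P_1,P_2,P_3)$ have distinct abscissae. It can be written uniquely as
\[
P_i=(\bar u+e_i,\ \bar v+\beta e_i+\kappa e_i^2),\qquad e_1+e_2+e_3=0 .
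\]
Its \emph{shape} $(e,\beta,\kappa)$ determines it up to translation. The triple and
its shape are \emph{regular} if $\kappa\ne\pm1$. Put
$T\Delta=(P_2*P_3,\ P_3*P_1,\ P_1*P_2)$.
\end{defn}

\begin{prop}[periodicity property]\label{prop:period}
If $\Delta$ is regular, so is $T\Delta$. The map $T$ acts on regular shapes by
\[
\varphi(e,\beta,\kappa)=\Bigl(\frac{\kappa-1}{2}\,e,\ \beta,\ \frac{3+\kappa}{1-\kappa}\Bigr),
\]
and $\varphi^3$ is the identity.
\end{prop}

\begin{proof}
Let $\{i,j,l\}=\{1,2,3\}$ and $S=e_1^2+e_2^2+e_3^2$. The slope of $P_iP_j$ is
$\beta-\kappa e_l$, and $(e_i-e_j)^2=2S-3e_l^2$. Put $e_l'=(\kappa-1)e_l/2$. Then
\eqref{eq:star} gives
\[
P_i*P_j=\Bigl(\bar u-\frac\beta2+e_l',\ \
\bar v+\frac{(\kappa-1)S}{2}-\frac{\beta^2}{4}+\beta e_l'
+\frac{3+\kappa}{1-\kappa}\,e_l'^2\Bigr).
\]
The successive values of $\kappa$ are $\kappa_1=(3+\kappa)/(1-\kappa)$,
$\kappa_2=(\kappa-3)/(\kappa+1)$ and $\kappa_3=\kappa$. None of them is $\pm1$, and
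$(\kappa-1)(\kappa_1-1)(\kappa_2-1)=8$.
\end{proof}

\begin{prop}[confinement property]\label{prop:trap}
For every regular triple $\Delta$ there are $K\ge1$ and $\eps_0,\delta\in(0,1)$ with
the following property. Let $0<\eps\le\eps_0$. Let $A_1^0,A_2^0,A_3^0$ be spread sets
of the same size $N\ge2/(\eta\delta)$, with $A_i^0$ within $\eps$ of the $i$th point
of $\Delta$. Then there are sets $A_i^t$ such that, for all $t\ge0$ and
$\{i,j,l\}=\{1,2,3\}$:
\begin{enumerate}
\item[(a)] $A_l^{t+1}\subseteq A_i^t*A_j^t$;
\item[(b)] $A_1^t,A_2^t,A_3^t$ have the same size $N_t\ge(\delta N)^{2^t}\ge2^{2^t}$;
\item[(c)] $A_i^t$ has diameter at most $2\eps$;
\item[(d)] all $P\in A_i^t$ and $Q\in A_j^t$ satisfy
$|u_P-u_Q|\ge1/K$, $|P*Q-P|\le K$ and $|P|\le K(t+1)$.
\end{enumerate}
\end{prop}

\begin{proof}
On regular shapes use the metric
$\rho(z,z')=\max_{0\le j\le2}|\varphi^jz-\varphi^jz'|$. By
Proposition~\ref{prop:period}, $\varphi$ is an isometry. Let $z_0$ be the shape of
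$\Delta$. For small $r>0$, the set $U$ of shapes within $\rho$-distance $r$ of
$\{z_0,\varphi z_0,\varphi^2z_0\}$ is compact and $\varphi$-invariant.

The maps involved are smooth, and $T$ commutes with translations. Hence there are an
integer $L\ge1$ and a number $\eps_*\in(0,1)$ such that the following hold whenever
$\Delta'$ has shape in $U$ and $\Delta''$ is pointwise within $\eps'\le\eps_*$ of
$\Delta'$.
\begin{enumerate}
\item[(i)] $\Delta''$ is regular, and its shape is within $\rho$-distance $L\eps'$
of the shape of $\Delta'$.
\item[(ii)] $T\Delta''$ is pointwise within $L\eps'$ of $T\Delta'$.
\item[(iii)] The abscissae of $\Delta''$ differ by at least $1/L$, and the six
points of $\Delta''$ and $T\Delta''$ are within $L$ of each other.
\end{enumerate}
Put $\eps_0=\min(\eps_*/L,\ r/(2L^2))$ and $\delta=\gamma/(4L^2)$.

We construct the sets together with triples $\Delta_t$, starting from
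$\Delta_0=\Delta$. We maintain three conditions: the sets $A_i^t$ are spread, of
common size $N_t\ge N$; the set $A_i^t$ is within $2^{-t}\eps$ of the $i$th point of
$\Delta_t$; and the shape $z_t$ of $\Delta_t$ satisfies
\begin{equation}\label{eq:drift}
\rho(z_t,\varphi^tz_0)\le2L^2(1-2^{-t})\eps .
\end{equation}
In particular $z_t\in U$.

Suppose step $t$ is done. By (ii), $A_i^t*A_j^t$ lies in the square of side
$2L\cdot2^{-t}\eps$ centred at the $l$th point of $T\Delta_t$. Cut this square into
$4L^2$ squares of side $2^{-t}\eps$. By Proposition~\ref{prop:square}, one of them
contains $N_{t+1}:=\lceil\delta N_t^2\rceil$ points of $A_i^t*A_j^t$. Let these
points form $A_l^{t+1}$, and let the centre of that small square be the $l$th point
of $\Delta_{t+1}$.

Since $N_{t+1}\ge2N_t/\eta$, the new sets are spread. The triple $\Delta_{t+1}$ is
within $L2^{-t}\eps$ of $T\Delta_t$, so (i) gives
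$\rho(z_{t+1},\varphi z_t)\le L^22^{-t}\eps$. Because $\varphi$ is an isometry,
\eqref{eq:drift} follows for $t+1$.

Now (a) and (c) hold by construction, and (b) follows from
$\delta N_{t+1}\ge(\delta N_t)^2$. Part (d) follows from (iii) and (a), with $K$
equal to $L+1$ plus the largest norm of a point of $\Delta$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:cubic}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, every cylindrical
system adapted to $F_n=p_1^3-3p_2+n^2$ has at least $2^{2^{n-n_0}}$ cells in $\RR^n$.
Consequently, every $F_n$-sign-invariant CAD has at least that many open cells under
every order of the variables, and $\spn(F_n,\cB)\ge2^{2^{n-n_0}}$ for every block
scheme $\cB$.
\end{thm}

\begin{proof}
Put $R=n^2/3$ and $Z_0=\{v=R+u^3/3\}$, so that $\Phi_n^{-1}(Z_0)\subseteq W_n$.

\emph{Step 1: cusps.} Define
\[
\Gamma_t(\xi)=\Bigl(\xi-\frac{t\xi^2}{2},\ R+\frac{\xi^3}{3}-\frac{t\xi^4}{4}\Bigr).
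\]
For $t\xi\ne1$ and $b\ne0$, the chord joining $\Gamma_t(\xi-b)$ and $\Gamma_t(\xi+b)$
has slope
\[
\xi^2+b^2\,\frac{1/3-t\xi}{1-t\xi}.
\]
Letting $b\to0$ shows that $\xi^2$ is a limit slope of the curve at $\Gamma_t(\xi)$.
For $t\ge1$ we may also let $\xi\to1/t$ from either side, with $b^2$ any fixed
positive multiple of $|1-t\xi|$. This gives every slope other than $1/t^2$, so by
closedness $\Gamma_t(1/t)$ is a junction of the curve. With $x=\xi^2/2$ we have
$\Gamma_{t+1}(\xi)=\Gamma_t(\xi)-(x,x^2)$. By induction, $Z_t$ contains the whole
curve $\Gamma_t$.

\emph{Step 2: many junctions in one set $Z_t$.} Let $1\le j<t$ and
$P=\Gamma_j(1/j)$. By Lemma~\ref{lem:junction}(a), $Z_t$ contains $\Pi_{t-j}(P)$.
This wave passes through $\Gamma_t(1/j)=P-(t-j)(x,x^2)$, where $x=1/(2j^2)$.
Substituting $\Gamma_t(\xi)$ into $(t-j)(v-v_P)+(u-u_P)^2$ gives a quartic in $\xi$
with leading coefficient $tj/4\ne0$. So $\Gamma_t(\xi)$ lies off the wave for all
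$\xi\ne1/j$ near $1/j$. By Lemma~\ref{lem:junction}(b), each of the points
\[
\Gamma_t(1/j),\qquad 1\le j<t,
\]
is a junction of $Z_t$. They are distinct, because the abscissa of $\Gamma_t(\xi)$
decreases for $\xi>1/t$.

\emph{Step 3: three clusters.} Let $\Delta=((0,0),(-\frac32,0),(-4,0))$. It has
$\kappa=0$ and is regular. Take $K,\eps_0,\delta$ from Proposition~\ref{prop:trap},
and fix an integer $N\ge4/(\eta\delta)$. The rescaling $\Lambda(u,v)=(tu,\ t^2(v-R))$
commutes with $*$, and
\[
\Lambda\Gamma_t(\sigma/t)=\Bigl(\sigma-\frac{\sigma^2}{2},\
\frac1t\Bigl(\frac{\sigma^3}{3}-\frac{\sigma^4}{4}\Bigr)\Bigr).
\]
For $t>2N$ divisible by $12$ and $i=1,2,3$, put
\[
A_i^0=\Bigl\{\Lambda\Gamma_t(1/j):\ j\in\ZZ,\ \frac{t}{i+1}\le j<\frac{t}{i+1}+N\Bigr\}.
\]
As $t\to\infty$ we have $\sigma=t/j\to i+1$, so $A_i^0$ tends to the $i$th point of
$\Delta$. Fix $t\ge2K$ so large that each $A_i^0$ is within $\eps_0$ of that point.
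This choice does not depend on $n$.

A vertical line meets $\Lambda\Gamma_t$ at most twice. A convex parabola meets it at
most four times, since substitution gives a quartic whose two leading contributions
have the same sign. As $4\le\eta N$, the sets $A_i^0$ are spread.
Proposition~\ref{prop:trap} now gives sets $A_i^r$ for $r\ge0$. By
Lemma~\ref{lem:junction}(c), the points of $\Lambda^{-1}A_i^r$ are junctions of
$Z_{t+r}$.

\emph{Step 4: counting.} Let $n\ge n_0:=t+3$ and $r=n-2-t\ge1$. Each
$P\in\Lambda^{-1}A_1^r$ has the form $Q*Q'$ with $Q,Q'$ junctions of $Z_{n-3}$. By
Proposition~\ref{prop:trap}(d) and $t\ge2K$,
\[
|u_P|\le\frac n2,\qquad v_P\ge\frac{n^2}{3}-\frac n4>\frac{n^2}{8}\ge\frac{u_P^2}{2}.
\]
By Lemma~\ref{lem:ell}(b), $P$ is determined by two points of $W_1$. Hence
$|W_1|^2\ge2^{2^r}$, and $|\cC_n|>|W_1|\ge2^{2^{r-1}}=2^{2^{n-n_0}}$. The last
sentence of the theorem follows from the symmetry of $F_n$ and
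Proposition~\ref{prop:sym}.
\end{proof}

\begin{rem}\label{rem:two}
Let $n\ge2$, and let $z$ be the component of $x$ orthogonal to the diagonal. Then
$F_n=\psi(p_1)-3\|z\|_2^2$, where $\psi(u)=u^3-3u^2/n+n^2$. Both critical values of
$\psi$ are positive, so its roots are simple and exactly one is real. Therefore
$F_n$ is squarefree, its zero set is smooth, and $F_n\ne0$ has exactly two connected
components. Two sample points would suffice.
\end{rem}

For large degree, counting cells at every level gives the exact exponent.

\begin{thm}\label{thm:degree}
There are absolute constants $c>0$ and $d_0$ with the following property. For all
$n\ge2$ and $d\ge d_0$ there is a symmetric $f\in\ZZ[x_1,\dots,x_n]$ of degree at
most $d$ such that every cylindrical system adapted to $f$ has at least
$(cd)^{2^n-1}$ cells in $\RR^n$. Hence, for every block scheme $\cB$,
\[
(cd)^{2^n-1}\le\max_{\deg f\le d}\spn(f,\cB)\le2d^{2^n-1}.
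\]
\end{thm}

\begin{proof}
The triple $\Delta=((-1,3),(0,0),(1,3))$ has $\kappa=3$ and is regular. Take
$K,\eps_0,\delta$ from Proposition~\ref{prop:trap}, and fix a positive rational
$\eps<\min(\eps_0,1/(72K^3))$. Let $M=\lfloor d/6\rfloor$. Consider three bundles of
$M$ parallel lines,
\[
v=R+2bu+b'+\frac{i\eps}{M}\quad(1\le i\le M),\qquad
(b,b')\in\{(0,3),\ (\tfrac32,0),\ (-\tfrac32,0)\},
\]
where the integer $R$ will be chosen large. Let $Z_0$ be their union. Substituting
$(u,v)=(p_1,p_2)$ gives the equations of $3M$ spheres. Let $f$ be their product, with
denominators cleared. Fix a cylindrical system adapted to $f$.

Any two bundles cross in $M^2$ points, which are junctions of $Z_0$. After
translation by $(0,-R)$, these points lie within $\eps$ of a point of $\Delta$. At
most $2M$ of them lie on a vertical line or a convex parabola. So for $d\ge d_0$
Proposition~\ref{prop:trap} applies with $N=M^2$. Translating back, we obtain sets
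$A_i^t$ of junctions of $Z_t$. They depend on $R$ only through this translation.

At each level $k$ we now have three families. At level $n$ they are the three bundles
of spheres. At level $k<n$ they are $\{E_k(P):P\in A_i^{n-k-1}\}$ for $i=1,2,3$. Take
$R$ so large that all their members are ellipsoids, or pairs of points when $k=1$.
They lie in $W_k$ by Lemma~\ref{lem:ell}; if $n=2$, apply Lemma~\ref{lem:wall}
directly to the circles. The larger point of $E_1(P)$ is
\[
u_P/2+\sqrt{v_P/2-u_P^2/4}.
\]
For two sources with equal abscissae these numbers differ. For two sources with
different abscissae their difference has a nonzero limit as $R\to\infty$. So we may
assume that they are all distinct.

\emph{Claim.} Let $2\le k\le n$, and let $y\in\RR^{k-1}$ lie strictly inside a member
$E_{k-1}(X)$ of level $k-1$. Then the line $\{y\}\times\RR$ meets every member of some
family of level $k$ in two points.

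To prove this, put $(u,v)=\Phi_{k-1}(y)$, so that $v<v_X-(u-u_X)^2$.

First let $k=n$. The line meets the sphere $p_2=2bp_1+g$ twice if and only if
$v<2bu+g+b^2$. For each of the two lines of $Z_0$ through $X$,
\[
2bu+g+b^2-\bigl(v_X-(u-u_X)^2\bigr)=(u-u_X+b)^2 .
\]
Their values of $b$ differ by at least $3/2$. So for one of them the right side is at
least $9/16>\eps$. Within its bundle $g$ varies by less than $\eps$, which proves
the claim in this case.

Now let $k<n$. The line meets $E_k(P)$ twice if and only if $v<v_P-(u-u_P)^2/2$. It
is therefore enough that
\[
G(P):=v_P-\tfrac12(u-u_P)^2-v_X+(u-u_X)^2\ge0 .
\]
Write $X=Q*Q'$ with $Q\in A_i^{n-k-1}$, $Q'\in A_j^{n-k-1}$ and $i\ne j$. Since
$v_Q-v_X=(u_X-u_Q)^2$, we have $G(Q)=w^2/2$, where $w=u-2u_X+u_Q$. Since
$|u_Q-u_{Q'}|\ge1/K$, we may assume $|w|\ge1/(2K)$, exchanging $Q$ and $Q'$ if
necessary. Also $|u-u_Q|\le|w|+2K$. Every $P\in A_i^{n-k-1}$ is within $2\eps$ of
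$Q$, so
\[
|G(P)-G(Q)|\le2\eps\bigl(1+|u-u_Q|+\eps\bigr)\le2\eps(|w|+4K)
\le18\eps K^2|w|<\frac{w^2}{2}.
\]
This proves the claim.

Call a cell \emph{inner} if it lies strictly inside a member of a family of its
level. There are at least $N_{n-2}$ inner cells at level $1$, namely those just below
the larger points of the sets $E_1(P)$.

Let $C$ be an inner cell at level $k-1$, and let $y\in C$. Take the family given by
the claim. By Lemma~\ref{lem:wall}, the upper intersection points of its members with
$\{y\}\times\RR$ are distinct points of $W_k$. The cell just below such a point meets
the inside of the corresponding ellipsoid. It is connected and disjoint from the
ellipsoid, so it is inner. Thus there are at least $N_{n-k-1}$ inner cells over $C$
if $k<n$, and at least $M$ if $k=n$. Altogether,
\[
|\cC_n|\ge M\prod_{t=0}^{n-2}(\delta M^2)^{2^t}\ge\bigl(\sqrt\delta\,M\bigr)^{2^n-1}.
\]
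Take $c=\sqrt\delta/12$. Propositions~\ref{prop:upper} and~\ref{prop:sym} give the
last statement.
\end{proof}

\section{Projection operator $\Np$}

The test \PSD\ of \cite{hdx} starts with a different operator, so it needs a separate
example.

\begin{defn}[\cite{hdx}]
Let $\Np_1(g,[x])$ be the set of irreducible factors that occur to an odd power in
the leading coefficient or in the discriminant of $g$ with respect to $x$. Let
$\Np(g,[x])$ be the product of the other irreducible factors of these two
polynomials. Put
\[
\Np(g,[x,y])=\gcd\bigl(\Bp(\Np(g,[x]),[y]),\ \Bp(\Np(g,[y]),[x])\bigr).
\]
\end{defn}

Given an irreducible $g$ in $n\ge3$ variables, \PSD\ first calls itself on the members
of $\Np_1(g,[x_n])\cup\Np_1(g,[x_{n-1}])$. If they are all nonnegative, it computes a
reduced open CAD of $\Np(g,[x_n,x_{n-1}])$ in $\RR^{n-2}$. It then tests
$g(\alpha,x_{n-1},x_n)\ge0$ at the sample points $\alpha$, stopping if a test fails.

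\begin{thm}\label{thm:psd}
For $n\ge n_0+2$, the polynomial
\[
G_n=1+F_{n-2}(x_1,\dots,x_{n-2})^2\,(x_{n-1}^2+x_n^2)
\]
is irreducible, positive and of degree $8$. On input $G_n$, \PSD\ performs at least
$2^{2^{n-2-n_0}}$ bivariate tests.
\end{thm}

\begin{proof}
Write $F=F_{n-2}$ and $H_i=1+F^2x_i^2$ for $i=n-1,n$. Each of $H_{n-1}$, $H_n$ and
$G_n$ has the form $Ax^2+B$, with $A,B$ coprime, nonzero, nonnegative polynomials in
the other variables. Such a polynomial is irreducible, because $-B/A$ is not a square.

With respect to $x_n$, the leading coefficient of $G_n$ is $F^2$ and the discriminant
is $-4F^2H_{n-1}$. Since $F$ is primitive and squarefree,
$\Np_1(G_n,[x_n])=\{H_{n-1}\}$ and $\Np(G_n,[x_n])=\pm F$. The same holds with $x_n$
and $x_{n-1}$ exchanged. As $F$ involves neither variable,
$\Np(G_n,[x_n,x_{n-1}])=\pm F$.

The polynomials $H_i$ are positive, so the algorithm goes on to compute a reduced
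open CAD of $F$. Since $G_n>0$, no test fails, and every sample point is tested.
Theorem~\ref{thm:cubic} completes the proof.
\end{proof}

\section{Examples}

We now give the spheres of Example~\ref{ex:idea} an arbitrary axis with nonzero
integer coordinates. In this family we can see exactly which factors a gcd removes.
Let $a_1,\dots,a_n$ be nonzero integers, let $R\in\ZZ$, and put
\[
f_{a,R}=(p_2-R-2\ell)(p_2-R+2\ell),\qquad \ell=\sum a_ix_i .
\]
As with $p_2$, the sum $\ell$ runs over the variables not yet eliminated. We call
$a_i^2$ the \emph{weight} of $x_i$.

\begin{defn}[Profile]
A \emph{profile} is a polynomial $V(u)$ of one of two kinds:
\begin{itemize}
\item $g\pm2u$ with $g\in\RR$, of age $\infty$;
\item $v_0-(u-u_0)^2/\alpha$, of real age $\alpha>0$ and with source
$(u_0,v_0)\in\CC^2$.
\end{itemize}
For $\tau>0$, obtain $V^\tau$ by adding $\tau$ to $g$ in the first case and to
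$\alpha$ in the second. For a finite set $\cV$ of profiles, let $J(\cV)\subset\CC^2$
be the set of points on the graphs of two distinct members. Let $S_\tau\cV$ consist
of all $V^\tau$ with $V\in\cV$ and all profiles of age $\tau$ with source in $J(\cV)$.
Put $[\cV]=\prod_{V\in\cV}(p_2-V(\ell))$.
\end{defn}

Two graphs meet at most twice, so $|S_\tau\cV|\le|\cV|^2$. We write $h\approx h'$ if
$h$ and $h'$ have the same complex zeros.

\begin{lem}\label{lem:block}
Let $h$ be an integer polynomial in $k\ge2$ of the variables, with $h\approx[\cV]$
and $\cV\ne\emptyset$. Let $B$ be a nonempty set of fewer than $k$ of these variables,
with pairwise distinct weights of sum $\tau$. Then $\Hp(h,B)$ vanishes at all zeros
of $[S_\tau\cV]$. If $|B|=1$ or $k-|B|\ge2$, then $\Hp(h,B)\approx[S_\tau\cV]$.
\end{lem}

\begin{proof}
In two or more variables, each $p_2-V(\ell)$ is squarefree, because its quadratic
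part is real and positive definite. Distinct profiles give coprime polynomials.
Indeed, a common irreducible factor would divide $(V-V')(\ell)$ and so have the form
$\ell-u_0$, but $p_2$ is not constant on the hyperplane $\ell=u_0$. Thus $\sqrf(h)$
is a constant multiple of $[\cV]$.

Let $B=\{x_i\}$. Every factor is quadratic in $x_i$ with constant leading coefficient.
So the zeros of $\Bp(h,[x_i])$ are those of the discriminants and pairwise resultants
of the factors. Completing the square shows that the discriminant of $p_2-V(\ell)$ is
a nonzero constant times $p_2-V^\tau(\ell)$, in the remaining variables. The
difference of two factors is a nonzero constant times $\prod_j(\ell-u_j)$, where the
$u_j$ are the roots of $V-V'$. Solving $\ell=u_j$ for $x_i$ shows that their resultant
is a nonzero constant times
\[
\prod_j\bigl(p_2+(\ell-u_j)^2/a_i^2-V(u_j)\bigr),
\]
again in the remaining variables. This proves the case $|B|=1$.

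Let $|B|\ge2$ and $x_i\in B$. By induction and the case just proved,
\[
\Bp\bigl(\Hp(h,B\setminus\{x_i\}),[x_i]\bigr)\approx
\bigl[S_{a_i^2}S_{\tau-a_i^2}\cV\bigr].
\]
The set on the right consists of $S_\tau\cV$ and some profiles of age $a_i^2$. The
weights are distinct, so the intersection of these sets over all $x_i\in B$ is
$S_\tau\cV$. This gives the first assertion. The second follows from the coprimality
proved above.
\end{proof}

Thus a block with distinct weights costs as much as a single variable, however long
the block is.

\begin{thm}\label{thm:blocks}
There is an absolute constant $s_0$ with the following property. Let $\cB$ have $s$
blocks, each of size at most $m$, and suppose the weights within each block are
pairwise distinct.
\begin{enumerate}
\item[(a)] For every $R$ we have $\spn(f_{a,R},\cB)\le2^{8m2^s}$. If $s=1$, then
$\spn(f_{a,R},\cB)<2\cdot7^n$.
\item[(b)] Let $s\ge s_0$. For every $R$, the polynomial $h_1$ has at least
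$2^{2^{s-s_0}}$ distinct complex roots. If $R$ is sufficiently large in terms of $a$
and $\cB$, then $\spn(f_{a,R},\cB)\ge2^{2^{s-s_0}}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\tau_j$ be the total weight of $B_j$. Put $\cV_0=\{R\pm2u\}$ and
$\cV_j=S_{\tau_j}\cV_{j-1}$, so that $|\cV_j|\le2^{2^j}$.

(a) Let $2\le k<n$ and $x_{k+1}\in B_j$. By Lemma~\ref{lem:block},
$h_k\approx[S_\tau\cV_{j-1}]$ for some $\tau$. So $h_k$ cuts each lifting line into
at most $2\cdot2^{2^j}+1\le2^{2^j+2}$ intervals. The polynomial $h_n$ gives at most
$5$ intervals. The polynomial $h_1$ divides $\Bp(h_2,[x_2])$, so it gives at most
$2^{2^{s+1}+2}$. Hence
\[
\log_2\spn(f_{a,R},\cB)\le3+m\sum_{j=1}^s(2^j+2)+2^{s+1}+2\le8m2^s .
\]
If $s=1$, then $|S_\tau\cV_0|=3$, and the same count gives
$5\cdot7^{n-2}\cdot19<2\cdot7^n$.

(b) Put $t_j=\tau_1+\dots+\tau_j$. The two linear profiles of $\cV_i$ meet at
$(0,R+t_i)$. Therefore $\cV_j$ contains the $j$ profiles
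\[
R+t_j-\alpha-u^2/\alpha,\qquad \alpha=t_j-t_i,\quad0\le i<j .
\]
Those of ages $\alpha\ne\alpha'$ meet at
$(\sqrt{\alpha\alpha'},\ R+t_j-\alpha-\alpha')$. These $\binom j2$ real points are
distinct, since a sum and a product determine an unordered pair. They lie on $j$
concave parabolas.

Fix $j_0$ with $\binom{j_0}{2}\ge\max(2j_0/\eta,\ 2/(\eta\gamma))$. For $j=j_0$ the
points above form a spread set $X_{j_0}\subseteq J(\cV_{j_0})$. Define
\[
X_{j+1}=X_j*_{\tau_{j+1}}X_j\subseteq J(\cV_{j+1}).
\]
By Proposition~\ref{prop:square} and induction,
$|X_{j+1}|\ge\gamma|X_j|^2\ge2|X_j|/\eta$, and $X_{j+1}$ is spread. Since
$\gamma|X_{j_0}|\ge2$, we get $|X_{s-1}|\ge2^{2^{s-1-j_0}}$ for $s\ge s_0:=j_0+2$.

By Lemma~\ref{lem:block}, $h_1$ vanishes at the roots of
\[
x_1^2+(a_1x_1-u_P)^2/\tau_s-v_P,\qquad P\in X_{s-1}.
\]
These quadratics are distinct and have the same leading coefficient. Each is
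determined by its two roots, so together they have at least
$|X_{s-1}|^{1/2}\ge2^{2^{s-s_0}}$ distinct roots. Increasing $R$ translates $X_{s-1}$
upwards. For large $R$, all these roots are therefore real.
\end{proof}

\begin{example}
The table gives the number of sample points as $n\to\infty$, with $R$ sufficiently
large in terms of $n$. The first row follows from Theorem~\ref{thm:cubic} and
Proposition~\ref{prop:upper}. The second follows from Theorem~\ref{thm:blocks} with
blocks of size one, and Proposition~\ref{prop:sym}. The third follows from
Theorem~\ref{thm:blocks}.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\hline
input & open CAD & \HpTwo & fixed block size $m$ & one block\\
\hline
$F_n$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$\\
$f_{(1,1,\dots,1),R}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^n)}$\\
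$f_{(1,2,\dots,n),R}$ & $2^{\Theta(2^n)}$ & $2^{\Theta(2^{n/2})}$ & $2^{\Theta(2^{n/m})}$ & $<2\cdot7^n$\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusion}

Taking the gcd over projection orders leaves the worst-case exponent $2^n-1$ of open
CAD unchanged. A single symmetric cubic with small coefficients already forces
$2^{2^{n-O(1)}}$ sample points, and equally many open cells in every CAD. On other
inputs the gcd turns a doubly exponential count into a singly exponential one. For
two spheres with distinct weights this gain requires blocks of unbounded size.

We have not computed $n_0$, $d_0$, $s_0$ or $c$, so the theorems give no numerical
information for small inputs. The parameter $R$ in Theorem~\ref{thm:degree} and in the
sample point bound of Theorem~\ref{thm:blocks}(b) is not explicit. Finally, the lower
bounds allow permutations of the variables but not general linear changes of
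coordinates. In coordinates adapted to the diagonal, as in Remark~\ref{rem:two}, the
cubic $F_n$ has an open CAD of singly exponential size.

\begin{thebibliography}{99}

\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. A new algorithm to find a point in
every cell defined by a family of polynomials. In \emph{Quantifier Elimination and
Cylindrical Algebraic Decomposition}, Springer, 1998.

\bibitem{beck} J.~Beck. On the lattice property of the plane and some problems of
Dirac, Motzkin and Erd\H{o}s in combinatorial geometry. \emph{Combinatorica},
3:281--297, 1983.

\bibitem{brown} C.~W.~Brown. Improved projection for cylindrical algebraic
decomposition. \emph{J. Symbolic Comput.}, 32:447--465, 2001.

\bibitem{bd} C.~W.~Brown and J.~H.~Davenport. The complexity of quantifier
elimination and cylindrical algebraic decomposition. In \emph{Proc. ISSAC 2007},
54--60.

\bibitem{collins} G.~E.~Collins. Quantifier elimination for real closed fields by
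cylindrical algebraic decomposition. \emph{Lecture Notes in Comput. Sci.},
33:134--183, 1975.

\bibitem{cw} J.~Cooper and M.~Walters. Iterated point-line configurations grow
doubly-exponentially. \emph{Discrete Comput. Geom.}, 43:554--562, 2010.

\bibitem{de} J.~H.~Davenport and M.~England. Recent advances in real geometric
reasoning. arXiv:1504.06484, 2015.

\bibitem{dh} J.~H.~Davenport and J.~Heintz. Real quantifier elimination is doubly
exponential. \emph{J. Symbolic Comput.}, 5:29--35, 1988.

\bibitem{han} J.~Han. Multivariate discriminant and iterated resultant.
arXiv:1507.07899, 2015.

\bibitem{hdhx} J.~Han, L.~Dai, H.~Hong and B.~Xia. Open weak CAD and its
applications. arXiv:1507.03834, 2015.

\bibitem{hdx} J.~Han, L.~Dai and B.~Xia. Constructing fewer open cells by GCD
computation in CAD projection. In \emph{Proc. ISSAC 2014}. arXiv:1401.4953.

\bibitem{mccallum} S.~McCallum. An improved projection operation for cylindrical
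algebraic decomposition. In \emph{Quantifier Elimination and Cylindrical Algebraic
Decomposition}, Springer, 1998.

\bibitem{strz} A.~Strzebo\'nski. Solving systems of strict polynomial inequalities.
\emph{J. Symbolic Comput.}, 29:471--480, 2000.

\bibitem{st} E.~Szemer\'edi and W.~T.~Trotter. Extremal problems in discrete
geometry. \emph{Combinatorica}, 3:381--392, 1983.

\bibitem{timofte} V.~Timofte. On the positivity of symmetric polynomial functions.
Part I: General results. \emph{J. Math. Anal. Appl.}, 284:174--190, 2003.

\end{thebibliography}

\end{document}
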